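# AN EXACT ACCURACY CRITERION FOR THE PERTURBED PROJECTION METHOD FOR GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed projection method of dos Santos and Scheimberg solves a general variational inequality in $\mathbb R^n$ by projecting on an increasing sequence of convex subsets of the constraint set. We determine how accurate these subsets must be. Take a $g$-cocoercive problem whose solutions have more than one image under $g$, relaxation parameters $\lambda_k$ obeying the usual step conditions, and $h_k\downarrow0$. We prove that the $g$-iterates converge for all approximations with error $O(h_k)$ on bounded sets if and only if $\sum_k\lambda_kh_k\sigma(Mh_k)<\infty$ for every $M>0$. Here $\sigma(h)$ measures the operator at a solution of the problem on a shrunken feasible set. For problems with closed graph that are cocoercive only with respect to their solutions, we weaken the known summability condition. For these problems the exact condition is $\sum_k\lambda_kh_k<\infty$, provided that the solutions have more than one image and the operator at a solution is not orthogonal to the affine hull of the constraint set.

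*Key words and phrases.* General variational inequality, projection method, inner approximation, cocoercivity.

## 1. Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F,g:\mathbb R^n\to\mathbb R^n$ satisfy $C\subset\operatorname{rge}(g)$. Noor's general variational inequality [13] is the problem

$$(GVI):\quad\text{find }x^*\text{ with }g(x^*)\in C\text{ and }\langle F(x^*),v-g(x^*)\rangle\ge0\quad\forall v\in C.\tag{1.1}$$

We write $S$ for its solution set and put $U=g(S)$.

To avoid projections on $C$, dos Santos and Scheimberg [15] introduced the perturbed projection method (PPM),

$$g(x^{k+1})=(1-\lambda_k)g(x^k)+\lambda_kP^D_{C_k}\big[g(x^k)-\alpha D^{-1}F(x^k)\big].\tag{1.2}$$

The convex sets $C_k$ increase to $C$, and $P^D$ is the projection in the metric of a symmetric positive definite matrix $D$. Their analysis rests on the cocoercivity inequality

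$$\langle F(x)-F(y),g(x)-g(y)\rangle\ge\beta\|F(x)-F(y)\|^2\quad\text{whenever }g(x)\in C,\tag{1.3}$$

with $\beta>0$, and on the accuracy condition

$$\sum_k\lambda_kd^D_\gamma(C_k,C)<\infty\quad\forall\gamma\ge0,\qquad d^D_\gamma(C_k,C)=\sup_{\|x\|_D\le\gamma}\|P^D_{C_k}x-P^D_Cx\|_D.\tag{1.4}$$

If (1.3) holds for one solution $y$, they show that a subsequence of the residuals tends to zero [15, Theorem 3.5]. If it holds for every solution and $g^{-1}$ is locally bounded, they obtain convergence of $\{g(x^k)\}$ [15, Theorems 3.10 and 3.11]. Weaker monotonicity assumptions suffice for other projection methods that use $C$ itself [5]. Our subject is condition (1.4).

Summability of the displacements, as in (1.4), is the standard hypothesis for perturbed fixed point iterations [6, 16]. Two lines of work go further and are the closest to ours.

Attouch, Cabot and Czarnecki [1] study continuous-time flows and measure the perturbation by gap-type quantities, such as the Brézis–Haraux function, instead of displacements. This gives sufficient conditions for convergence, and the idea underlies Theorems 3.3 and 3.4 below.

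De Bernardi and Miglierina [8] prove that perturbed alternating projections need no rate at all if the two limit sets meet and are separated by a strongly exposing functional, or if their intersection has interior points; see also [3]. They also make the iterates oscillate by tilting a face back and forth [8, Example 4.4]. Our rate-free results are analogues of theirs, and our divergence proof is a quantitative form of this tilting.

We know of no earlier condition on the rate that is both necessary and sufficient for an individual problem. We give one for the unmodified method (1.2), with $C$ possibly unbounded or without interior. Call PPM *stable at order* $\{h_k\}$, where $h_k\downarrow0$, if $\{g(x^k)\}$ converges to a point of $U$ whenever the $C_k$ approximate $C$ with error $O(h_k)$ on bounded sets. Assume $S\neq\emptyset$ and the step condition **R2** of Section 3.

1. Suppose that (1.3) holds whenever $g(y)\in C$ and that $U$ is not a singleton. Then PPM is stable at order $\{h_k\}$ if and only if
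$$\sum_k\lambda_kh_k\,\sigma(Mh_k)<\infty\quad\forall M>0,\tag{1.5}$$
with $\sigma$ defined in (3.10). This is our main result, Theorem 3.10.
2. Under the same cocoercivity, and if $\alpha<2\beta\lambda_{\min}(D)$, no rate is needed exactly when $U$ is a singleton or meets the relative interior of $C$. Every other semialgebraic problem has a critical exponent $\omega\in\{1\}\cup[2,\infty)$, for which stability is equivalent to $\sum_k\lambda_kh_k^\omega<\infty$ (Corollary 3.12).
3. Suppose that (1.3) holds only for $y\in S$ and that the graph of the problem is closed. Then $\sum_k\lambda_kh_k<\infty$ is sufficient, and $\sum_k\lambda_kh_k^2<\infty$ is sufficient when $F$ at a solution is orthogonal to $C-C$. Outside that case, and if $U$ is not a singleton, the first condition is also necessary (Theorems 3.4 and 3.6).
4. If $\alpha<2\beta\lambda_{\min}(D)$, then [15, Theorem 3.5] holds with (1.4) deleted (Theorem 3.3).

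The main difficulty in item 1 is that the solutions of the shrunken problems are not known to form a path of finite length. Such a path is assumed in earlier work on diagonal methods [7]. We replace these solutions by convex combinations that always have finite length and that keep a fixed weight on the current solution.

Section 2 collects the geometric tools. Section 3 states the algorithm and proves the results. Section 4 contains examples, and Section 5 lists what remains open.

## 2. Basic preliminaries

### 2.1. The $D$-metric

We write $u\cdot v=\langle u,Dv\rangle$ and $|u|=\|u\|_D$. Distances, balls and projections refer to this metric. For a nonempty closed convex set $Q$, the point $p=P_Q(y)\in Q$ is characterized by

$$(y-p)\cdot(v-p)\le0\quad\forall v\in Q.\tag{2.1}$$

Translating $C$, the sets $C_k$ and $g$ by one vector changes neither (1.1) nor (1.2). We therefore assume $0\in\operatorname{ri}C$, and let $E$ be the linear span of $C$.

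A sequence $\{v^k\}$ has *finite length* if $\sum_k|v^{k+1}-v^k|<\infty$. Since $\sqrt{1+|\cdot|^2}$ is 1-Lipschitz and at least 1,

$$1+|u-v'|^2\le(1+|v'-v|)^2(1+|u-v|^2).\tag{2.2}$$

**Lemma 2.1.** *(a) Let $X_k,Y_k,\mu_k\ge0$ with $\sum\mu_k<\infty$ and $X_{k+1}\le(1+\mu_k)X_k-Y_k$ for large $k$. Then $X_k$ converges and $\sum Y_k<\infty$.*

*(b) If $|u^k-w|$ converges for every $w\in W$, and $\{u^k\}$ has a cluster point in the affine hull of $W$, then $\{u^k\}$ converges.*

*Proof.* For (a), divide by $\prod_{j\le k}(1+\mu_j)$ and sum. Part (b) is a form of Opial's argument. If $w=\sum\theta_iw_i$ is an affine combination, then $|u^k-w|^2-\sum\theta_i|u^k-w_i|^2$ does not depend on $k$. So $|u^k-w|$ converges for every $w$ in the affine hull, including the cluster point. □

### 2.2. Inner approximations

As in [15], we require:

**R1.** The sets $C_k$ are nonempty, closed and convex, $C_k\subset C_{k+1}\subset C$, and their union is dense in $C$.

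For such nested sets, density is the same as epiconvergence.

**Definition 2.1.** Let $\{h_k\}$ be positive, nonincreasing and convergent to 0. A sequence satisfying **R1** has *order* $\{h_k\}$ if $\sup_{u\in B}\operatorname{dist}(u,C_k)=O(h_k)$ for every bounded $B\subset C$.

Given $R>0$, let $K=\{u\in C:|u|\le R\}$. For $u\in E$ define the depths

$$\delta(u)=1-\inf\{t>0:u\in tC\},\qquad\delta_K(u)=\min\{\delta(u),\,1-|u|/R\}.$$

Both functions are concave and continuous, are at most 1, and equal 1 at the origin. Moreover $C=\{\delta\ge0\}$, and $(1-h)K=\{\delta_K\ge h\}$ for $0\le h\le1$.

**Lemma 2.2.** *(a) Under **R1**, each point of $\operatorname{ri}C$ lies in $C_k$ for large $k$.*

*(b) If $\{C_k\}$ has order $\{h_k\}$, there is $L>0$ such that $\{\delta_K\ge Lh_k\}\subset C_k$ for large $k$.*

*Proof.* (a) A convex set and its closure have the same relative interior [14, Theorem 6.3]. Apply this to $\bigcup C_k$.

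(b) Let $K$ contain the ball of radius $b>0$ of $E$ about 0, and let $\operatorname{dist}(\cdot,C_k)\le ch_k$ on $K$. At every unit vector of $E$ the support functions satisfy $s_{C_k}\ge s_K-ch_k\ge(1-ch_k/b)s_K$. Take $L=c/b$. □

### 2.3. Central points of nested sets

A point $w$ of a convex set $B$ is *$\epsilon$-central* if $w\in\epsilon y+(1-\epsilon)B$ for every $y\in B$. By convexity, it is then $\epsilon'$-central for every $\epsilon'\le\epsilon$. The next proof uses the recursion on hyperplane sections of Bansal et al. [2] and the mean width potential of Manselli and Pucci [11].

**Lemma 2.3.** *Let $B_0\supset B_1\supset\cdots$ be nonempty compact convex subsets of an $m$-dimensional Euclidean space. There are $3^{-m}$-central points $w^k\in B_k$ with $\sum_k|w^{k+1}-w^k|\le L_m\operatorname{diam}B_0$, where $L_m$ depends only on $m$.*

*Proof.* The case $m=0$ is trivial. For $m\ge1$ we divide the indices into phases. Suppose a phase starts at $j$, and put $\ell=\operatorname{diam}B_j$. If $\ell=0$, we stay at the single remaining point.

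Otherwise let $\xi$ be a unit vector along a diameter, so that $\xi\cdot B_j=[c-\ell/2,c+\ell/2]$ for some $c$. The phase consists of the indices $k\ge j$ with $\xi\cdot B_k\supset[c-\ell/4,c+\ell/4]$. Let $H=\{u:\xi\cdot u=c\}$. Apply the induction hypothesis to the sections $B_k\cap H$, repeating the last one if the phase is finite. This gives points $w^k$ that are $3^{1-m}$-central in the sections and form a path of length at most $L_{m-1}\ell$.

Let $y\in B_k$, say with $\xi\cdot y=c+t$ and $0\le t\le\ell/2$; the other sign is symmetric. Choose $q\in B_k$ with $\xi\cdot q=c-\ell/4$. Then $\mu y+(1-\mu)q\in B_k\cap H$ for $\mu=\ell/(\ell+4t)\ge1/3$. So $w^k$ is a convex combination of points of $B_k$ with weight at least $3^{-m}$ on $y$, and it is $3^{-m}$-central in $B_k$.

Suppose the next phase starts at $j'$. The jump to $w^{j'}$ has length at most $\ell$, and the width of $B_{j'}$ in direction $\xi$ is at most $3\ell/4$. The widths of $B_j$ and $B_{j'}$ are $\ell$-Lipschitz in the direction. Hence they differ by at least $\ell/8$ at all unit vectors within $1/16$ of $\xi$. The mean width therefore falls by at least $c_m\ell$, where $c_m>0$ depends only on $m$.

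The mean width of $B_0$ is at most $\operatorname{diam}B_0$, and at most one phase is infinite. So the numbers $\ell$ add up to at most $(1+1/c_m)\operatorname{diam}B_0$. Take $L_m=(1+L_{m-1})(1+1/c_m)$. □

## 3. Perturbed Projection Method

### 3.1. Introduction

We use the following assumptions on the problem.

**A1.** $S\ne\emptyset$.

**A2.** Inequality (1.3) holds for one solution $y=x^*$.

**A3.** Inequality (1.3) holds for every $y\in S$.

**A4.** Inequality (1.3) holds for every $y$ with $g(y)\in C$.

**A5.** The graph $\{(g(x),F(x)):g(x)\in C\}$ is closed.

Condition **A5** holds if $F$ is $g$-Lipschitz on $C$, in particular under **A4**. It also holds if $F$ and $g$ are continuous and $g^{-1}$ maps bounded subsets of $C$ to bounded sets. These are the alternatives used in [15].

Put $\kappa=\beta\lambda_{\min}(D)/\alpha$ and $\rho=2-1/(2\kappa)$. The step conditions are:

**R2.** $0<\alpha\le2\beta\lambda_{\min}(D)$, $\lambda_k\in(0,1]$, and $\sum_k\lambda_k(\rho-\lambda_k)=\infty$.

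**R2′.** **R2** holds and $\inf_k(\rho-\lambda_k)>0$.

Under **R2** we have $1\le\rho<2$. For $\alpha>0$, the step conditions of [15], which include $\sum\lambda_k(1-\lambda_k)=\infty$, therefore imply **R2**. Given **R2**, condition **R2′** holds if $\alpha<2\beta\lambda_{\min}(D)$ or $\sup\lambda_k<1$.

Let $A(x)=\alpha P_E(D^{-1}F(x))$. Then $A(x)\cdot e=\alpha\langle F(x),e\rangle$ for $e\in E$. So $F$ may be replaced by $A$ in (1.1), with the $D$-inner product, and (1.3) gives

$$(A(x)-A(y))\cdot(g(x)-g(y))\ge\kappa|A(x)-A(y)|^2.\tag{3.1}$$

In particular $|A(x)-A(y)|\le|g(x)-g(y)|/\kappa$. Define

$$\Gamma_a(u,p,w)=a\cdot(p-w)+\frac{|u-p|^2}{4\kappa},$$

which is affine in $w$. If (3.1) holds, $u=g(x)$ and $a=A(x)$, then completing the square yields

$$\Gamma_a(u,p,g(y))\ge\kappa\Big|a-A(y)-\frac{u-p}{2\kappa}\Big|^2+A(y)\cdot(p-g(y)).\tag{3.2}$$

The right side is nonnegative when $y\in S$ and $p\in C$.

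### 3.2. Algorithm PPM

*Initialization.* Take any $x^0$ with $g(x^0)\in C_0$.

*Iterative step.* Set
$$u^k=g(x^k),\quad a^k=A(x^k),\quad p^k=P_{C_k}(u^k-a^k),\quad r^k=u^k-p^k.$$
If $r^k=0$, keep $x^{k+1}=x^k$. Otherwise take any $x^{k+1}$ with $g(x^{k+1})=u^k-\lambda_kr^k$.

Since $C_k\subset E$, this is exactly (1.2). By induction, $u^k\in C_k$. We abbreviate $\Gamma_k(w)=\Gamma_{a^k}(u^k,p^k,w)$.

### 3.3. Convergence analysis

**Lemma 3.1.** *Under **R1** we have $|r^k|\le|a^k|$ and $|r^k-a^k|\le|a^k|$. For every $w$,*

$$|u^{k+1}-w|^2\le|u^k-w|^2-\lambda_k(\rho-\lambda_k)|r^k|^2-2\lambda_k\Gamma_k(w)+2\lambda_k|r^k-a^k|\operatorname{dist}(w,C_k).\tag{3.3}$$

*Proof.* By (2.1),

$$(r^k-a^k)\cdot(p^k-v)\ge0\quad\forall v\in C_k.\tag{3.4}$$

The choice $v=u^k$ gives $a^k\cdot r^k\ge|r^k|^2$, which implies the first two bounds. The choice $v=P_{C_k}w$ gives

$$r^k\cdot(u^k-w)\ge|r^k|^2+a^k\cdot(p^k-w)-|r^k-a^k|\operatorname{dist}(w,C_k).$$

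Insert this in the expansion of $|u^k-w-\lambda_kr^k|^2$. □

**Lemma 3.2.** *Assume **A1** and **A2**, and put $u^*=g(x^*)$, $a^*=A(x^*)$.*

*(a) If $g(x)\in C$ and $A(x)\cdot(g(x)-u^*)\le0$, then $x\in S$ and $A(x)=a^*$. In particular $A\equiv a^*$ on $S$.*

*(b) Under **A3**, the set $U$ is closed and convex, and $g^{-1}(U)=S$.*

*Proof.* (a) By (3.1), $0\ge\kappa|A(x)-a^*|^2+a^*\cdot(g(x)-u^*)$, and both terms are nonnegative. So $A(x)=a^*$, and $g(x)$ minimizes $v\mapsto a^*\cdot v$ over $C$.

(b) Let $g(x)$ lie in the closed convex hull of $U$. The inequality $(A(x)-a^*)\cdot(g(x)-w)\ge\kappa|A(x)-a^*|^2$ holds for $w\in U$, hence for $w=g(x)$. So $A(x)=a^*$. The minimizers of $v\mapsto a^*\cdot v$ over $C$ form a closed convex set containing $U$. Thus $g(x)$ is one of them, and $x\in S$. □

Note that $a^*=0$ exactly when $F(x^*)$ is orthogonal to $C-C$. For $w\in C$ put

$$e_k(w)=\operatorname{dist}(w,C_k)\big(|a^*|+\operatorname{dist}(w,C_k)\big).$$

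Under **R1**, $e_k(w)\to0$.

**Theorem 3.3.** *Assume **A1**, **A2**, **R1** and **R2**. Then $\Gamma_k(u^*)\ge0$ and*

$$|u^{k+1}-u^*|^2\le|u^k-u^*|^2-\tfrac12\lambda_k(\rho-\lambda_k)|r^k|^2-\lambda_k\Gamma_k(u^*)+2\lambda_ke_k(u^*).\tag{3.5}$$

*Moreover:*

*(a) Under **R2′**, $\liminf|r^k|=0$, however slowly $C_k$ approaches $C$.*

*(b) If $\sum\lambda_ke_k(u^*)<\infty$, then $\liminf|r^k|=0$ and $|u^k-u^*|$ converges.*

*(c) Under **A5**, if $r^k\to0$ and $u^k\to\bar u$ along a subsequence, then $\bar u\in U$.*

*Proof.* Put $b=a^k-a^*-r^k/(2\kappa)$ and $d=\operatorname{dist}(u^*,C_k)$. By (3.2), $\Gamma_k(u^*)\ge\kappa|b|^2$. Since $a^k-r^k=a^*+b-(\rho-1)r^k$,

$$2d|r^k-a^k|\le2d|a^*|+\kappa|b|^2+\frac{d^2}{\kappa}+(\rho-1)\Big(\frac{|r^k|^2}2+2d^2\Big).$$

We have $1/\kappa+2(\rho-1)=2$ and $\rho-1\le\rho-\lambda_k$. So (3.3) gives (3.5), and summation yields

$$\sum_{k<N}\lambda_k(\rho-\lambda_k)|r^k|^2\le2|u^0-u^*|^2+4\sum_{k<N}\lambda_ke_k(u^*).$$

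In both (a) and (b), the right side is $o\big(\sum_{k<N}\lambda_k(\rho-\lambda_k)\big)$. Hence $\liminf|r^k|=0$. The rest of (b) follows from Lemma 2.1(a) with $X_k=1+|u^k-u^*|^2$.

In (c), $F(x^k)$ is bounded along the subsequence by **A2**. By **A5**, a further subsequence of $(g(x^k),F(x^k))$ converges to some $(g(x),F(x))$. Given $v\in C$, use $P_{C_k}v$ in (3.4) and pass to the limit. This gives $A(x)\cdot(v-g(x))\ge0$. So $x\in S$ and $\bar u=g(x)\in U$. □

**Theorem 3.4.** *Assume **A1**, **A3**, **A5**, **R1** and **R2**. Suppose that the set $W=\{w\in U:\sum\lambda_ke_k(w)<\infty\}$ has the same affine hull as $U$. Then $\{u^k\}$ converges to a point of $U$. This applies in each of the following cases:*

*(a) $\{C_k\}$ has order $\{h_k\}$ and $\sum\lambda_kh_k<\infty$;*

*(b) $\{C_k\}$ has order $\{h_k\}$, $a^*=0$ and $\sum\lambda_kh_k^2<\infty$;*

*(c) $U$ meets $\operatorname{ri}C$.*

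*Proof.* By Theorem 3.3, $|u^k-w|$ converges for each $w\in W$, and $\{u^k\}$ has a cluster point in $U$. Apply Lemma 2.1(b).

In cases (a) and (b), $W=U$. In case (c), $W\supset U\cap\operatorname{ri}C$ by Lemma 2.2(a). This set has the same affine hull as $U$, because $U$ is convex. □

*Remark 3.1.* We have $\operatorname{dist}(w,C_k)\le d_\gamma^D(C_k,C)$ for $w\in C$ and $\gamma\ge|w|$. So (1.4) implies the summability hypotheses of Theorems 3.3 and 3.4. Convergence of $\{u^k\}$ transfers to $\{x^k\}$ through Lemma 3.2(b). If $g$ is continuous, every cluster point of $\{x^k\}$ is a solution. If $g^{-1}$ is a continuous function, $\{x^k\}$ converges to a solution.

### 3.4. Approximations that prevent convergence

From now on we fix $R$ so that the open ball $\{|u|<R\}$ meets $U$. When $U$ is convex and not a singleton, we also fix $q_0,q_1\in U$ and $s>0$ with

$$|q_0|,|q_1|\le R-3s,\qquad|q_0-q_1|>12s.\tag{3.6}$$

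**Proposition 3.5.** *Assume **A1**, **A3** and **R2**, with $U$ not a singleton. Let $\{\tau_k\}\subset(0,1]$ be nonincreasing with limit 0. Let $\psi_k\ge0$ satisfy $\psi_k\to0$ and $\sum\lambda_k\psi_k=\infty$. Suppose that for each $q\in\{q_0,q_1\}$ there is a sequence $\{v^k\}\subset C$ of finite length, with $|v^k-q|\le s$, such that for all large $k$,*

$$\Gamma_{A(x)}(g(x),p,v^k)\ge\psi_k\quad\text{if }g(x),p\in C,\ \ |p-v^k|\ge4s,\ \ \delta(p)\ge\frac{2\tau_k}{s}|p-v^k|.\tag{3.7}$$

*Then there is a sequence of compact sets $C_k$, of order $\{\tau_k\}$, for which no sequence $\{u^k\}$ generated by PPM converges.*

*Proof.* **The sets.** Put $\Lambda=4(1+R)/s$. We take $C_k=\{u\in C:\delta(u)\ge\varphi_k(u)\}$, with convex functions $\varphi_k$ defined on alternating rest periods and windows.

In a rest period,
$$\varphi_k(u)=\min\{c,\Lambda\tau_k\}(1+|u|),$$
where $c\in(0,1]$ is a constant of that period. We begin with a rest period with $c=1$, so that $0\in C_0$. A rest period contains at least one index. It is followed by a window $j\le k\le j'$, with $j$ so large that $\Lambda\tau_j\le c$ and (3.7) holds for $k\ge j$. In the window,

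$$\varphi_k(u)=\max\Big\{\eta,\ \frac{4\tau_k}{s}\big(|u-q|-s\big)\Big\}.$$

The target $q$ alternates between $q_0$ and $q_1$ from one window to the next. The index $j'$ and the number $0<\eta\le\Lambda\tau_{j'}$ are chosen below. The function $\varphi_{j'}$ is positive and grows linearly, so we can choose the next constant $c$ with $c(1+|\cdot|)\le\varphi_{j'}$.

With these choices, $\varphi_{k+1}\le\varphi_k\le\Lambda\tau_k(1+|\cdot|)$ for all $k$. So the $C_k$ are nested, closed and convex. They are bounded because $\delta\le1$.

If $u\in C$ and $t=\Lambda\tau_k(1+|u|)\le1$, then $\delta((1-t)u)\ge t\ge\varphi_k((1-t)u)$. Hence $\operatorname{dist}(u,C_k)\le t|u|$, and $\{C_k\}$ has order $\{\tau_k\}$.

**Choice of $j'$ and $\eta$.** We show that they can be chosen so that every PPM sequence satisfies $|u^k-q|<6s$ at some index of the window.

Inside the window, $u^k\in C_k$ gives $|u^k-q|\le s+s/(4\tau_k)$. So $X_k=1+|u^k-v^k|^2$ satisfies $X_j\le\bar X$, where $\bar X$ depends only on $j$. Likewise $|a^k|\le\bar a$ in the window, where $\bar a$ depends on $j'$ but not on $\eta$. Neither bound depends on the PPM sequence.

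The point $(1-\eta)v^k$ has depth at least $\eta$ and lies within $s+\eta R$ of $q$. Since $4R\tau_k\le s$, it belongs to $C_k$. Thus $\operatorname{dist}(v^k,C_k)\le\eta R$.

Suppose that $|u^k-q|\ge6s$ throughout the window, so that $|u^k-v^k|\ge5s$. If $|p^k-v^k|<4s$, convexity of the squared norm gives
$$|u^{k+1}-v^k|^2\le|u^k-v^k|^2-9s^2\lambda_k.$$
If $|p^k-v^k|\ge4s$, then
$$\delta(p^k)\ge\frac{4\tau_k}s\big(|p^k-v^k|-2s\big)\ge\frac{2\tau_k}s|p^k-v^k|,$$
so (3.7) applies, and we use (3.3). With $\chi_k=\min\{2\psi_k,9s^2\}$, both cases give

$$|u^{k+1}-v^k|^2\le|u^k-v^k|^2-\lambda_k\chi_k+2\bar a\eta R.$$

Let $\Pi_k=\prod_{j\le i<k}(1+|v^{i+1}-v^i|)^2$ and $\Pi=\sup_k\Pi_k<\infty$. By (2.2),

$$\frac{X_{k+1}}{\Pi_{k+1}}\le\frac{X_k}{\Pi_k}-\frac{\lambda_k\chi_k}{\Pi}+2\bar a\eta R.\tag{3.8}$$

Since $\sum\lambda_k\chi_k=\infty$, we can first choose $j'$ with $\sum_{j\le k<j'}\lambda_k\chi_k\ge\Pi(\bar X+1)$. We then choose $\eta$ with $2\bar a\eta R(j'-j)\le1$. Summing (3.8) gives $X_{j'}\le0$, which is impossible.

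Every PPM sequence thus visits the balls of radius $6s$ about $q_0$ and about $q_1$ infinitely often. By (3.6), it does not converge. □

**Theorem 3.6.** *Assume **A1**, **A3**, **A5** and **R2**. Suppose that $U$ is not a singleton and $a^*\ne0$. Then PPM is stable at order $\{h_k\}$ if and only if $\sum\lambda_kh_k<\infty$.*

*Proof.* Sufficiency is Theorem 3.4(a). For necessity, let $\sigma_0=\max_{v\in C}(-a^*\cdot v)$. The maximum is attained at every $q\in U$. It is positive because $0\ne a^*\in E$ and $0\in\operatorname{ri}C$.

For $p\in C$, the definition of $\delta$ gives $a^*\cdot p\ge-(1-\delta(p))\sigma_0$. By (3.2),
$$\Gamma_{A(x)}(g(x),p,q)\ge a^*\cdot(p-q)\ge\sigma_0\delta(p).$$
If $\sum\lambda_kh_k=\infty$, Proposition 3.5 therefore applies with $\tau_k=\min\{1,h_k\}$, $v^k=q$ and $\psi_k=\sigma_0\tau_k$. □

### 3.5. The exact criterion

Assume **A1** and **A4**. Then $A(x)=\Phi(g(x))$ for a $\kappa$-cocoercive, hence Lipschitz, map $\Phi:C\to E$. We write $\Gamma(u,p,w)$ for $\Gamma_{\Phi(u)}(u,p,w)$.

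A variational inequality with a continuous map on a nonempty compact convex set has a solution [10]. So for $0\le h\le1$ we can choose $y_h\in(1-h)K$ with

$$\Phi(y_h)\cdot(v-y_h)\ge0\quad\forall v\in(1-h)K.\tag{3.9}$$

By cocoercivity, $\Phi(y_h)$ does not depend on the choice. Define

$$\sigma(h)=\max_{v\in K}\big(-\Phi(y_h)\cdot v\big),\tag{3.10}$$

and put $\sigma(h)=\sigma(1)$ for $h>1$. On $[0,1]$, $\sigma(h)$ lies between two positive constant multiples of $|\Phi(y_h)|$.

For $h=0$, the solutions of (3.9) are exactly the points of $U\cap K$. This follows from Lemma 3.2(a), applied with $u^*\in U\cap K$.

**Lemma 3.7.** *(a) For $u\in C$, $p\in K$ and $0\le h\le1$,*
$$\Gamma(u,p,y_h)\ge\Phi(y_h)\cdot(p-y_h)\ge\sigma(h)\big(\delta_K(p)-h\big).$$

*(b) The function $\sigma$ is nondecreasing and Lipschitz, and $\sigma(0)=0$ if and only if $a^*=0$.*

*(c) We have $\sigma(h)=0$ for some $h>0$ if and only if $U$ meets $\operatorname{ri}C$.*

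*Proof.* (a) The first inequality follows from (3.2). For the second, note that $\Phi(y_h)\cdot y_h=-(1-h)\sigma(h)$ by (3.9), and that $p\in(1-\delta_K(p))K$.

(b) Let $h<h'\le1$. Apply the second inequality of (a) with $p=y_{h'}$, then with the roles exchanged, and add. Cocoercivity gives
$$\kappa|\Phi(y_h)-\Phi(y_{h'})|^2\le(h'-h)\big(\sigma(h')-\sigma(h)\big).$$
Also $|\sigma(h')-\sigma(h)|\le R|\Phi(y_h)-\Phi(y_{h'})|$. Hence $0\le\sigma(h')-\sigma(h)\le R^2(h'-h)/\kappa$. Finally, $\Phi(y_0)=a^*$.

(c) If $\sigma(h)=0$ with $0<h\le1$, then $\Phi(y_h)=0$, so $y_h\in U\cap\operatorname{ri}C$. Conversely, suppose that $U$ meets $\operatorname{ri}C$. Then $a^*=0$, and by convexity $U$ contains a point $y$ with $h=\delta_K(y)>0$. This point solves (3.9), so $\sigma(h)=0$. □

The next lemma carries estimates from $K$ to all of $C$.

**Lemma 3.8.** *Let $u,p,w\in C$ and $0<t\le1$. Put $u'=w+t(u-w)$ and $p'=w+t(p-w)$. Then $\Gamma(u,p,w)\ge\Gamma(u',p',w)/t$.*

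*Proof.* Let $t<1$, $b=\Phi(u)-\Phi(u')$ and $r=u-p$. Cocoercivity gives $b\cdot(u-w)\ge\kappa|b|^2/(1-t)$. The difference of the two sides equals
$$b\cdot(u-w)-b\cdot r+\frac{(1-t)|r|^2}{4\kappa}\ \ge\ \frac{\kappa}{1-t}\Big|b-\frac{(1-t)r}{2\kappa}\Big|^2\ge0.\qquad\square$$

**Lemma 3.9.** *Let $\{\tau_k\}\subset(0,1]$ be nonincreasing with limit 0, and put $\epsilon=3^{-n}$. There is a sequence $\{w^k\}\subset K$ of finite length, with limit $\bar w\in U$, such that for all $u\in C$ and $p\in K$:*

*(a) $\delta_K(w^k)\ge\epsilon\tau_k$;*

*(b) $\Gamma(u,p,w^k)\ge-\tau_k\sigma(\tau_k)$;*

*(c) $\Gamma(u,p,w^k)\ge\epsilon\tau_k\sigma(\tau_k)$ if $\delta_K(p)\ge2\tau_k$.*

*Proof.* Apply Lemma 2.3 to the closed convex hulls $B_k$ of $\{y_{\tau_j}:j\ge k\}$. Then
$$w^k=\epsilon y_{\tau_k}+(1-\epsilon)b^k\quad\text{with }b^k\in B_k\subset K.$$
Concavity of $\delta_K$ gives (a).

By Lemma 3.7(a,b), the affine function $\Gamma(u,p,\cdot)$ is at least $-\tau_k\sigma(\tau_k)$ at each $y_{\tau_j}$ with $j\ge k$. The same bound holds on $B_k$, which proves (b). If $\delta_K(p)\ge2\tau_k$, this function is nonnegative on $B_k$ and is at least $\tau_k\sigma(\tau_k)$ at $y_{\tau_k}$. This proves (c).

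Finally, take $p=u\in K$ in (b) and let $k\to\infty$. We get $\Phi(u)\cdot(u-\bar w)\ge0$ on $K$. Following Minty's argument [12], put $u=\bar w+t(v-\bar w)$ with $v\in K$ and let $t\downarrow0$. Then $\bar w$ solves (3.9) for $h=0$, so $\bar w\in U$. □

We can now prove the main result.

**Theorem 3.10.** *Assume **A1**, **A4** and **R2**, and suppose that $U$ is not a singleton. Then PPM is stable at order $\{h_k\}$ if and only if*
$$\sum_k\lambda_kh_k\,\sigma(Mh_k)<\infty\quad\text{for every }M>0.$$
*If this condition fails, there is one sequence of compact sets $C_k$, of order $\{h_k\}$, for which $\{g(x^k)\}$ fails to converge from every admissible starting point.*

*Proof.* Put $\theta=s/(2R)$. Given $M>0$, let $\tau_k=\min\{1,Mh_k\}$ and take $\{w^k\}$ from Lemma 3.9. For $q\in U\cap K$ define
$$v^k=(1-\theta)q+\theta w^k.$$
This sequence has finite length, and $|v^k-q|\le s$. Since $\Gamma(u,p,q)\ge0$ for $u,p\in C$,

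$$\Gamma(u,p,v^k)\ge\theta\,\Gamma(u,p,w^k).\tag{3.11}$$

**Sufficiency.** Let $\{C_k\}$ have order $\{h_k\}$. Take $L$ from Lemma 2.2(b) and choose $M=L/(\theta\epsilon)$. Let $q\in U_0=\{q\in U:|q|\le R-2s\}$. By Lemma 3.9(a), for large $k$ we have $\delta_K(v^k)\ge\theta\epsilon\tau_k=Lh_k$, and so $v^k\in C_k$.

Apply Lemma 3.8 to $u^k,p^k,v^k$ with $t=s/(s+|p^k-v^k|)$. The resulting point $p'$ lies in $K$, because $|p'-v^k|\le s$ and $|v^k|\le R-s$. By (3.11) and Lemma 3.9(b),
$$\Gamma_k(v^k)\ge-\tau_k\sigma(\tau_k)\big(1+|p^k-v^k|/s\big).$$
Lemma 3.1 gives
$$|p^k-v^k|\le|u^k-v^k|+|\Phi(u^k)|\le(1+1/\kappa)|u^k-v^k|+\max_K|\Phi|.$$
With $X_k=1+|u^k-v^k|^2$, it follows that $\Gamma_k(v^k)\ge-c\,\tau_k\sigma(\tau_k)X_k$ for a constant $c$. Now (3.3) and (2.2) give, for large $k$,

$$X_{k+1}\le(1+|v^{k+1}-v^k|)^2\big(1+2c\lambda_k\tau_k\sigma(\tau_k)\big)X_k-\lambda_k(\rho-\lambda_k)|r^k|^2.$$

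By Lemma 2.1(a), $X_k$ converges and $\sum\lambda_k(\rho-\lambda_k)|r^k|^2<\infty$. So $\{u^k\}$ is bounded and $\liminf|r^k|=0$. By Theorem 3.3(c), $\{u^k\}$ has a cluster point in $U$.

Moreover, $|u^k-w|$ converges for every $w\in W=(1-\theta)U_0+\theta\bar w$. The set $U_0$ is a neighbourhood of $q_0$ relative to the convex set $U$, and $\bar w\in U$. Hence $W$ has the same affine hull as $U$. Lemma 2.1(b) shows that $\{u^k\}$ converges to a point of $U$.

**Necessity.** Choose $M$ for which the series diverges. We verify (3.7) for $q\in\{q_0,q_1\}$ and $\psi_k=\theta\epsilon\tau_k\sigma(\tau_k)$.

Let $u=g(x)$ and $p$ be as in (3.7). Apply Lemma 3.8 with $w=v^k$ and $t=s/|p-v^k|$. By concavity, $\delta(p')\ge t\delta(p)\ge2\tau_k$. Also $|p'|\le|q|+2s\le R-s$. Hence $\delta_K(p')\ge2\tau_k$ as soon as $2\tau_k\le s/R$. By (3.11) and Lemma 3.9(c),
$$\Gamma(u,p,v^k)\ge\Gamma(u',p',v^k)/t\ge\psi_k.$$
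Proposition 3.5 now gives the required sets. □

Stability does not involve $R$ or the origin chosen in $\operatorname{ri}C$. So, under the hypotheses of the theorem, the criterion does not depend on these choices either.

It remains to treat a singleton $U$.

**Theorem 3.11.** *Assume **A1**, **A2**, **A5**, **R1** and **R2′**, with $U=\{u^*\}$. If $C$ is bounded or **A4** holds, then $u^k\to u^*$.*

*Proof.* Fix $0<\varepsilon\le T$. Consider the triples $(u,a,p)$ with $(u,a)=(g(x),A(x))$ for some $x$, with $u,p\in C$, and with
$$\varepsilon\le\max\{|u-u^*|,|p-u^*|\}\le T.$$
They form a compact set, by **A2** and **A5**. On this set the continuous function $\Gamma_a(u,p,u^*)+|u-p|^2$ is positive. Indeed, both terms are nonnegative, and a zero would give $u=p$ and $a\cdot(u-u^*)=0$. Then $u=u^*$ by Lemma 3.2(a), which is excluded. So the function has a lower bound $m>0$ there.

If $C$ is bounded, take $T\ge\operatorname{diam}C$. Under **A4**, take $T=\varepsilon$ and apply Lemma 3.8 with $w=u^*$. In either case,
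$$\Gamma_k(u^*)+|r^k|^2\ge m\quad\text{whenever }|u^k-u^*|\ge\varepsilon.$$

By (3.5) and **R2′**, there is $c>0$ such that, for large $k$, the quantity $|u^k-u^*|^2$ falls by at least $c\lambda_k$ at each such index. At the other large indices it rises by at most $\varepsilon^2$. Since $\sum\lambda_k=\infty$, we eventually have $|u^k-u^*|^2\le2\varepsilon^2$. As $\varepsilon$ is arbitrary, $u^k\to u^*$. □

**Corollary 3.12.** *Assume **A1**, **A4** and **R2′**.*

*(a) The sequence $\{g(x^k)\}$ converges to a point of $U$, for all $\{C_k\}$ satisfying **R1** and all admissible starting points, if and only if $U$ is a singleton or meets $\operatorname{ri}C$. This always holds if the relative boundary of $C$ contains no segment.*

*(b) Suppose that $F$, $g$ and $C$ are semialgebraic and that the condition in (a) fails. Then there is a rational number $\omega\in\{1\}\cup[2,\infty)$ such that PPM is stable at order $\{h_k\}$ if and only if $\sum\lambda_kh_k^\omega<\infty$. We have $\omega=1$ exactly when $a^*\ne0$.*

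*Proof.* (a) Sufficiency follows from Theorems 3.4(c) and 3.11. If the condition fails, then $\sigma(h)>0$ for $h>0$ by Lemma 3.7(c). Take $h_k=1/i$ on the $i$-th of a sequence of blocks, each so long that it contributes at least 1 to $\sum\lambda_kh_k\sigma(h_k)$. Theorem 3.10 then gives divergence. The last claim holds because $U$ is convex.

(b) By the Tarski–Seidenberg theorem [4], $\sigma$ is semialgebraic. A positive bounded semialgebraic function on $(0,1]$ is asymptotic at 0 to $ch^b$, with $c>0$ and rational $b\ge0$ [9]. By Lemma 3.7(b), $b=0$ if $a^*\ne0$, and $b\ge1$ otherwise. Take $\omega=1+b$ in Theorem 3.10. □

## 4. Examples

In all examples, $g$ and $D$ are the identity.

**Example 4.1 (All exponents occur).** Let $C=[-1,1]^2$ and $F(x)=(0,f(1+x_2))$, where $f$ is nondecreasing and Lipschitz on $[0,2]$ and positive on $(0,2]$. Then **A4** holds and $U=[-1,1]\times\{-1\}$. With $R=2$ we get $\sigma(h)=\alpha f(h)$ on $[0,1]$.

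For $f(t)=t^{\omega-1}$, with $\omega=1$ or any real $\omega\ge2$, the criterion is $\sum\lambda_kh_k^\omega<\infty$. In particular, the exponent 2 in Theorem 3.4(b) cannot be raised.

Now take $f(t)=e^{-1/t}$ and $\alpha=\beta=\lambda_k=1$. Then PPM is stable at order $\{h_k\}$ if and only if $h_k\log k\to0$. This condition makes the terms of (1.5) eventually smaller than $k^{-2}$. Conversely, the terms are nonincreasing, so convergence of the series forces $kh_ke^{-1/(Mh_k)}\to0$. Hence $\limsup h_k\log k\le2/M$ for every $M$.

**Example 4.2 (Polygonal approximations).** Approximate the unit disc by nested inscribed regular $m_k$-gons, with $m_k\to\infty$. The Hausdorff error is $1-\cos(\pi/m_k)=O(m_k^{-2})$, but $d_2^D(C_k,C)\ge\frac12\sin(\pi/m_k)$. To see this, make one edge vertical on the right, and project the point of norm 2 with $x_1>0$ and $x_2=\sin(\pi/m_k)$ on both sets.

Thus (1.4) requires $\sum\lambda_k/m_k<\infty$, for the disc and for a cylinder over it. In the nonmonotone setting of Theorem 3.4, $\sum\lambda_k/m_k^2<\infty$ is enough. For the disc, under **A4** and **R2′**, Corollary 3.12 requires nothing beyond $m_k\to\infty$.

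**Example 4.3 (A nonmonotone problem).** In Example 4.1, take instead $f(t)=1+t(2+\sin10t)$. Since $f'(\pi/10)<0$, the operator is not monotone. However, **A3** holds with $\beta=1/3$, the set $U$ is unchanged, and $a^*\ne0$. By Theorem 3.6, the exact condition is $\sum\lambda_kh_k<\infty$.

## 5. Conclusions

For a solvable $g$-cocoercive problem and steps satisfying **R2′**, Theorems 3.10 and 3.11 decide, for each rate, whether PPM converges for all inner approximations of that rate. In the nonmonotone setting of [15], Theorems 3.3 and 3.4 weaken or remove condition (1.4). Theorem 3.6 is exact there when $a^*\ne0$ and $U$ is not a singleton.

Necessity is meant over all approximations of a given order, and a particular slow sequence of sets may still give convergence. For nonmonotone problems we have only sufficient conditions in two cases. The first is when $a^*=0$ and $U$ is a non-singleton subset of the relative boundary of $C$. The second is when $U$ is a single boundary point of an unbounded set $C$. Lemma 2.3 depends on the dimension, so the proof of Theorem 3.10 does not extend as it stands to Hilbert spaces.
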